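# Asymptotic Optimality of Carry-Over Constellations for Zero-Error Alignment in the Symmetric Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real interference alignment uses constellations for which the noiseless received point determines the wanted symbol, a requirement known as Property Γ. For the symmetric three-user channel with rational cross gain $n/m$ in lowest terms, Motahari, Oveis Gharan and Khandani met this requirement with multi-layer constellations that allow carry-over. We ask whether other constellations with the property achieve more degrees of freedom (DOF).

The competing constellations may be real, multidimensional and different for each user. For $K\ge3$ fixed and $q=\max(|n|,m)\to\infty$, we prove that the best DOF under Property Γ is
$$\frac K2-(1+o(1))\frac{K\log(K-1)}{4\log q}.$$
For a fixed gain with $|n|\ge2$ and $K\to\infty$, it is $(1+o(1))K\log|n|/\log K$. Carry-over attains both values, and both are strictly below the DOF available without Property Γ. When all users share one constellation, carry-over is exactly optimal for an infinite family of channels.

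The main tool is an asymptotically sharp form of Bukh's inequality for sums of dilates. If a finite set of integers satisfies $|A+A|\le\sigma|A|$, then $|A+q\cdot A|\le\sigma^{(1+o(1))\log_2q}|A|$ as $q\to\infty$, uniformly in $A$ and $\sigma$.

**Index Terms:** Interference channels, interference alignment, zero-error decoding, sums of dilates, entropy inequalities.

## I. Introduction

A single-antenna receiver on a constant channel has only one real dimension in which to separate its signal from interference. Etkin and Ordentlich [2] and Motahari, Oveis Gharan and Khandani [1] showed that the arithmetic of the gains can provide the separation. This approach later gave $K/2$ DOF for almost every $K$-user Gaussian Interference Channel (GIC) [3].

For the symmetric three-user GIC, [1] reaches $3/2$ at every irrational gain. At a rational gain $n/m$, it writes symbols in a base $W$ with digits below $a$, and obtains $3\log a/\log W$. The received digits overflow into higher layers, but divisibility keeps the wanted symbol identifiable. Table I of [1] lists pairs $(a,W)$ for which this Property Γ holds. It is natural to ask whether a constellation of an entirely different shape could do better.

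Known converses do not decide this. The DOF is below $K/2$ at rational gains [2]. For fixed $K$, the entropy estimates of Wu, Shamai and Verdú [4] give a deficit of order $1/\log q$, with a constant that does not match [1]. Stotz and Bölcskei [5] relate the exact DOF at rational gains to hard questions in additive combinatorics.

For three users with a common constellation, Property Γ forbids solutions of $mx+ny+nz=mx'+ny'+nz'$ with $x\ne x'$. Ruzsa [6] studied sets avoiding such symmetric equations, and Bukh [7] proved that their exponent is below $1/2$.

The underlying additive estimate is also due to Bukh [8]. If $|A+A|\le\sigma|A|$, then
$$|\lambda_1\cdot A+\dots+\lambda_p\cdot A|\le\sigma^{\,7+12\sum_l\log_2(1+|\lambda_l|)}|A|.$$
Bush and Zhao [9] improved this for many summands, and Hanson and Petridis [10] treated $A+2\cdot A$. Tao [11] uses entropy versions, again with a loss of a constant factor. Our question requires the best leading constant, which to our knowledge was not known.

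Our proof combines several existing ideas. Passing to an extremal sub-object comes from Petridis [12]. Splitting an extremizer into a sum and a conditional part appears in the Gaussian optimality proofs [13], [14] and in the proof of Marton's conjecture [15]. A related fibre argument for sumsets is in [16]. Entropy maximized over couplings is studied in [14], [17], [18].

Section II summarizes the results, and Section III gives the coding scheme. Section IV proves the inequality for dilates, and Section V applies it to the channel. Section VI concludes.

**Notation:** Logarithms are to base 2. For subsets of $\mathbb Z^N$, $A+B$ is the sumset and $c\cdot A=\{cx:x\in A\}$. Discrete random variables have finite support. Summands are independent unless a coupling is specified.

## II. Main Contributions

The channel has $K\ge3$ users, with
$$y_i=x_i+h\sum_{j\ne i}x_j+z_i .$$
Its total DOF under Gaussian noise and unrestricted coding is denoted by $r_{\rm sum}(K,h)$.

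**Definition 1.** Finite nonempty sets $\mathcal U_1,\dots,\mathcal U_K\subset[-\sqrt P,\sqrt P]^N$ have *Property Γ with unit distance* if, for every $i$ and all $x_j,x_j'\in\mathcal U_j$ with $x_i\ne x_i'$,
$$\Big\|x_i-x_i'+h\sum_{j\ne i}(x_j-x_j')\Big\|_\infty\ge1. \tag{1}$$
Taking the supremum over all $N$ and all such sets, put
$$r_\Gamma(K,h)=\limsup_{P\to\infty}\ \sup\ \frac{\sum_i\log|\mathcal U_i|}{\frac N2\log P}.$$

Equivalently, $r_\Gamma$ is the zero-error DOF when each noise sample has magnitude below $1/2$. The constellations of [1] have $N=1$ and are the same for all users.

Condition (1) does not depend on the sign of $h$. We therefore write $h=n/m$ with coprime positive integers, and call $q=\max(n,m)$ the *height* of $h$.

### A. Large Height: Carry-Over Gives the Right Gap

For three users we prove
$$r_\Gamma(3,h)=\frac32-\frac{3+o(1)}{4\log q}\qquad(q\to\infty).$$
Table I of [1] has this same expansion. The converse holds for every $K$, with an error term uniform in $K$ (Theorem 2).

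### B. Many Users: Asymptotic and Exact Optimality

For a fixed gain with $n\ge2$, we prove $r_\Gamma\sim K\log n/\log K$ (Theorem 3). Together with Theorem 2, this gives one formula for all rational $h>1$:
$$r_\Gamma(K,h)=\frac{K\log n}{2\log n+(1+o(1))\log(K-1)}\qquad(Kn\to\infty). \tag{2}$$
For an integer gain $n\ge2$ and $K-1=1+n+\dots+n^{t-1}$, carry-over is exactly optimal among common constellations (Theorem 4).

### C. Brunn–Minkowski Without a Dimension

In a multi-layer constellation, adding $K-1$ interferers widens every digit by a factor of about $K-1$. This is the Brunn–Minkowski loss, with the number of layers as the dimension. A general constellation has no layers. Theorem 1 shows that it still incurs the same loss to first order.

### D. The Price of Property Γ

For fixed $K$, we have $r_\Gamma<r_{\rm sum}$ at every rational gain of sufficiently large height. For a fixed gain with $n\ge2$, Property Γ costs at least half of the DOF as $K\to\infty$ (Theorem 5).

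## III. Coding Scheme

### A. Carry-Over Constellations

The following lemma is the direct $K$-user extension of Cases I and II of [1, Table I].

**Lemma 1.** A common scalar constellation with Property Γ achieves $K\log a/\log W$ DOF for either of the following choices, provided $a\ge2$:

1. $a=n$ and $W=n\big((K-1)(n-1)+1\big)$;
2. $a=\lceil m/(K-1)\rceil$ and $W=am$.

Consequently,
$$r_\Gamma(K,h)\ge\frac{K\log a}{2\log a+\log(K-1)},\qquad a=\max\Big(n,\Big\lceil\frac m{K-1}\Big\rceil\Big). \tag{3}$$

*Proof.* Every user takes the points $m\sum_{l<\ell}b_lW^l$, where $0\le b_l<a$ and $\ell=\lfloor\log_W(\sqrt P/m)\rfloor$. The difference in (1) is the integer
$$\sum_{l<\ell}(m\beta_l+n\iota_l)W^l,\qquad|\beta_l|\le a-1,\quad|\iota_l|\le(K-1)(a-1).$$
Suppose that it vanishes. Then $W$ divides $m\beta_0+n\iota_0$.

In case 1, $n\mid\beta_0$, so $\beta_0=0$. Then $|n\iota_0|<W$ forces $\iota_0=0$. In case 2, $m\mid\iota_0$ and $|\iota_0|<m$, so $\iota_0=0$. Then $|m\beta_0|<W$ forces $\beta_0=0$.

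Dividing by $W$ and repeating shows that every $\beta_l$ is zero, which proves (1). Both choices satisfy $W\le(K-1)a^2$, which gives (3). ∎

### B. Reduction to Integer Constellations

Take any constellations satisfying (1). Put $c=1+h(K-1)$ and
$$A_i=\{\lfloor cx\rfloor:x\in\mathcal U_i\}\subset\mathbb Z^N,\qquad A_J=\sum_{j\in J}A_j .$$

**Lemma 2.** We have $|A_i|=|\mathcal U_i|$. For $i\notin J$, the map $(u,v)\mapsto mu+nv$ is injective on $A_i\times A_J$. All sets $A_J$ and $m\cdot A_i+n\cdot A_J$ have at most $2^L$ points, where $L=N(\frac12\log P+O_{K,h}(1))$.

*Proof.* After scaling by $c$, the vector in (1) has a coordinate of magnitude at least $c$. Rounding changes that coordinate by less than $c$, so it stays nonzero. This gives the first two claims. For the last, all these sets lie in an integer cube of side $O_{K,h}(\sqrt P)$. ∎

Let $\phi(j)$ be the average of $\log|A_J|$ over all $J$ of size $j$. Then $\phi$ is nondecreasing and $\sum_i\log|\mathcal U_i|=K\phi(1)$. Lemma 2 gives
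$$\phi(1)+\phi(K-1)\le L. \tag{4}$$
It remains to show that $\phi$ must grow.

## IV. Sums of Dilates

This section proves the following theorem.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $k\ge2$, let $A_1,\dots,A_k\subset\mathbb Z^N$ be finite and nonempty, and put
$$R=\frac1k\sum_i\log|A_i|,\qquad\kappa=\log|A_1+\dots+A_k|-R.$$
Let $s\ge1$ be an integer, and let $\lambda_1,\dots,\lambda_p$ be nonzero integers with $|\lambda_l|<k^s$. Then, for any indices $i_1,\dots,i_p$,
$$\log|\lambda_1\cdot A_{i_1}+\dots+\lambda_p\cdot A_{i_p}|\le R+\big(s+Cp\,s^{3/4}\big)\kappa .$$

Taking $k=2$ and $A_1=A_2=A$ gives the following.

**Corollary 1.** If $|A+A|\le\sigma|A|$ and $q=\max_l|\lambda_l|\ge2$, then
$$|\lambda_1\cdot A+\dots+\lambda_p\cdot A|\le\sigma^{\,\log q+O(p(\log q)^{3/4})}|A|.$$

The coefficient of $\log q$ cannot be lowered. A long interval has $\sigma<2$ and $|A+q\cdot A|\sim(q+1)|A|$.

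### A. Entropy Tools

For two laws on $\mathbb Z^N$, take independent variables $X,Y$ with these laws and define
$$\langle X\mid Y\rangle=H(X+Y)-H(Y)=I(X;X+Y).$$
The following facts are standard.

**Lemma 3.**

(a) $0\le\langle X\mid Y+Z\rangle\le\langle X\mid Y\rangle$, and $\langle cX\mid cY\rangle=\langle X\mid Y\rangle$ for integers $c\ne0$.

(b) $\langle X+Z\mid Y\rangle\le\langle X\mid Y\rangle+\langle Z\mid Y\rangle$, and $\langle X\mid Y\rangle\le\langle X\mid Z\rangle+\langle Z\mid Y\rangle$.

(c) Let $X_1,\dots,X_p$ have any joint law. Let $Y_1,\dots,Y_p$ be independent of each other and of $(X_l)_l$. Then $\langle\sum X_l\mid\sum Y_l\rangle\le\sum\langle X_l\mid Y_l\rangle$.

(d) $\langle-X\mid Y\rangle\le\langle X\mid Y\rangle+\langle Y\mid Y\rangle$.

*Proof.* Part (a) follows from data processing and the injectivity of multiplication by $c$. Part (b) follows from (a) and
$$\langle X\mid Y\rangle\le\langle X+Z\mid Y\rangle=\langle X\mid Y+Z\rangle+\langle Z\mid Y\rangle .$$
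In (c), the left side is at most $I\big((X_l)_l;(X_l+Y_l)_l\big)$, which is at most $\sum_l\big(H(X_l+Y_l)-H(Y_l)\big)$.

Part (d) is the entropic Ruzsa triangle inequality [19], in the form $H(Y-X)+H(Y')\le H(Y+Y')+H(Y'+X)$. Here $Y'$ is an independent copy of $Y$. ∎

### B. Extremal Distributions

Fix $0<\eta\le1$. For a tuple of laws $\mathbf X=(X_1,\dots,X_k)$, define
$$H^*(\mathbf X)=\max_{\text{couplings}}H(X_1+\dots+X_k),\qquad\bar H(\mathbf X)=\frac1k\sum_iH(X_i),$$
$$F(\mathbf X)=H^*(\mathbf X)-(1+\eta)\bar H(\mathbf X).$$
The functional $F$ is unchanged if the tuple is permuted or multiplied by a nonzero integer.

Consider tuples with $X_i$ supported in $A_i$. If each marginal moves by at most $\delta$ in total variation, any coupling can be moved by at most $k\delta$ to fit the new marginals. Hence $F$ is continuous on this compact set and attains its minimum.

**Lemma 4.** Let $\mathbf X$ minimize $F$ among these tuples. For every integer $c$ and every tuple $\mathbf Y$ of laws on $\mathbb Z^N$,
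$$F(c\mathbf X+\mathbf Y)\le F(\mathbf Y).$$
Here the $i$th law of $c\mathbf X+\mathbf Y$ is that of the independent sum $cX_i+Y_i$.

*Proof.* Put $Z_i=cX_i+Y_i$. First couple $Z_1,\dots,Z_k$ so as to attain $H^*(\mathbf Z)$. Given $\mathbf Z=\mathbf z$, couple the conditional laws
$$\mathbf X_{\mathbf z}=\big((X_i\mid Z_i=z_i)\big)_i$$
so as to attain $H^*(\mathbf X_{\mathbf z})$. Finally set $Y_i=Z_i-cX_i$. Each pair $(X_i,Y_i)$ then has its original joint law. Therefore
$$\begin{aligned}
H^*(\mathbf X)+H^*(\mathbf Y)&\ge H\Big(\sum X_i\Big)+H\Big(\sum Y_i\Big)\ge H\Big(\sum X_i,\sum Z_i\Big)\\
&\ge H\Big(\sum Z_i\Big)+H\Big(\sum X_i\,\Big|\,\mathbf Z\Big)=H^*(\mathbf Z)+E_{\mathbf z}H^*(\mathbf X_{\mathbf z}).
\end{aligned}$$
For each $i$, we also have $H(X_i)+H(Y_i)=H(Z_i)+H(X_i\mid Z_i)$. Subtracting $1+\eta$ times the average of these identities gives
$$F(\mathbf X)+F(\mathbf Y)\ge F(\mathbf Z)+E_{\mathbf z}F(\mathbf X_{\mathbf z}).$$
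The $i$th law of $\mathbf X_{\mathbf z}$ is supported in $A_i$. Hence $F(\mathbf X_{\mathbf z})\ge F(\mathbf X)$, and the claim follows. ∎

### C. Proof of Theorem 1

We build a multi-layer random variable from the minimizer. We then show that each layer adds about $\kappa$ to its entropy, and that $s$ layers absorb every dilate smaller than $k^s$.

Set
$$b=\lceil s^{1/4}\rceil+1,\qquad t=b^2,\qquad\eta=b^{-3}.$$
Let $\mathbf X$ be a minimizer, and put $\tau=H^*(\mathbf X)-\bar H(\mathbf X)\ge0$. Comparison with the uniform laws on the $A_i$ gives $\tau+\eta\big(R-\bar H(\mathbf X)\big)\le\kappa$. Thus
$$\tau\le\kappa,\qquad0\le R-\bar H(\mathbf X)\le\kappa/\eta. \tag{5}$$
Let $S=X_1+\dots+X_k$ be the independent sum, and write $\mathcal E(V)=H(V)-\bar H(\mathbf X)$. Then $0\le\mathcal E(S)\le\kappa$.

**Step 1: a growth inequality.** Let $V$ be an integer combination of independent copies of $S$, with coefficients not all zero. Every cyclic shift of $\mathbf X$ is a minimizer for the correspondingly shifted sets. The sum of all $k$ shifts is $(S,\dots,S)$.

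Hence $(V,\dots,V)$ is obtained from a nonzero multiple of $\mathbf X$ by repeatedly adding multiples of shifts of $\mathbf X$. Lemma 4 gives $F(V,\dots,V)\le F(\mathbf X)$. Since $\tau\le\kappa$, every coupling $V^1,\dots,V^k$ of $k$ copies of $V$ satisfies
$$\mathcal E(V^1+\dots+V^k)\le(1+\eta)\mathcal E(V)+\kappa. \tag{6}$$

**Step 2: a multi-layer variable.** Define $x_0=\kappa$ and $x_{j+1}=(1+\eta)x_j+\kappa$, so that $x_j\le(j+1)(1+\eta)^j\kappa$. Let $S_j$ be the sum of $j$ independent copies of $S$, and put $D=S_{k^b}$. Applying (6) with independent couplings gives $\mathcal E(S_{k^j})\le x_j$. In particular, $\mathcal E(D)\le x_b$.

With independent copies $D_l$ of $D$, define
$$T_0=0,\qquad T_l=D_0+kD_1+\dots+k^{l-1}D_{l-1}.$$
Couple $k$ copies of $T_l+D$ by giving them the same $T_l$ and independent $D$'s. Their sum is $kT_l$ plus $k\ge2$ independent copies of $D$. Since $kT_l+D$ has the law of $T_{l+1}$, this sum has entropy at least $H(T_{l+1}+D)$.

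By (6) and induction, $\mathcal E(T_l+D)\le x_{b+l}$. Consequently,
$$0\le\mathcal E(T_1)\le\mathcal E(T_{t+1})\le M,\qquad M:=x_{b+t+1}\le\big(b^2+O(b)\big)\kappa. \tag{7}$$

The increments $H(T_{l+1})-H(T_l)=\langle D\mid kT_l\rangle$ are nonnegative and nonincreasing, by Lemma 3(a). Those with $1\le l\le t$ sum to at most $M$, so every later one is at most $M/t$. Therefore
$$\mathcal E(T_s)\le M(1+s/t)\le\big(s+O(s^{3/4})\big)\kappa. \tag{8}$$

**Step 3: absorbing a dilate.** The increments $H(S_{j+1})-H(S_j)=\langle S\mid S_j\rangle$ are also nonincreasing. For $j=k^{b-1}$, this gives
$$\langle S\mid S_j\rangle\le\frac{H(S_{j+1})-H(S)}j\le\frac{\mathcal E(D)}j\le\frac Mj.$$
The variable $D$ is a sum of $k$ independent copies of $S_j$. For a digit $0\le c<k$, apply Lemma 3(a), and then Lemma 3(c) with $c$ identical signals. This gives $\langle cS\mid D\rangle\le k^{2-b}M$.

Now expand an integer $0<\lambda<k^s$ in base $k$, and apply Lemma 3(c) across the layers of $T_s$:
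$$\langle\lambda S\mid T_s\rangle\le sk^{2-b}M=O(\kappa). \tag{9}$$
The implied constant is absolute, because $s\le b^4$ and $k^{2-b}\le2^{2-b}$.

Let $Z=\sum_l|\lambda_l|S^{(l)}$, with independent copies $S^{(l)}$ of $S$. By Lemma 3(b), (5), (8) and (9),
$$H(Z)\le H(T_s)+\langle Z\mid T_s\rangle\le R+\big(s+O(s^{3/4}+p)\big)\kappa. \tag{10}$$

**Step 4: returning to the sets.** The $k$ numbers $\log|A_1+\dots+A_k|-H(X_j)$ are nonnegative. By (5), their average is at most $2\kappa/\eta$. Given $i$, one of them with $j\ne i$ is therefore at most $4\kappa/\eta$. For any $Y$ supported in $A_i$, it follows that
$$\langle Y\mid S\rangle\le\langle Y\mid X_j\rangle\le\log|A_i+A_j|-H(X_j)\le4\kappa/\eta .$$
Also $\langle S\mid S\rangle\le\mathcal E(S_k)\le3\kappa$. Lemma 3(d) now gives $\langle\pm Y\mid S\rangle\le7\kappa/\eta$.

Choose jointly distributed $Y_l\in A_{i_l}$ such that $\sum\lambda_lY_l$ is uniform on $\sum\lambda_l\cdot A_{i_l}$. By Lemma 3(c),
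$$\log\Big|\sum_l\lambda_l\cdot A_{i_l}\Big|\le H(Z)+\Big\langle\sum_l\lambda_lY_l\;\Big|\;Z\Big\rangle\le H(Z)+\frac{7p\kappa}\eta .$$
Since $1/\eta=O(s^{3/4})$, the theorem follows from (10). ∎

## V. Optimality of Carry-Over

We return to the sets $A_1,\dots,A_K$ of Lemma 2. Write $\beta(s)=s+2Cs^{3/4}$ for the coefficient in Theorem 1 with $p=2$.

### A. Rational Gains of Large Height

**Theorem 2.** There is an absolute constant $C_0$ such that, for every $K\ge3$ and every rational gain of height $q\ge2$,
$$r_\Gamma(K,h)\le\frac{K\log q}{2\log q+\theta(q)\log(K-1)},\qquad\theta(q)=\frac1{1+C_0(\log q)^{-1/5}}. \tag{11}$$
In particular, for fixed $K$ and $q\to\infty$,
$$r_\Gamma(K,h)=\frac K2-(1+o(1))\frac{K\log(K-1)}{4\log q}. \tag{12}$$

*Proof.* Put $k=K-1$. We derive two bounds, one for small $k$ and one for large $k$.

First apply Theorem 1 to the $k$ interferers at one receiver. Two distinct interferers $i,j$ satisfy $|m\cdot A_i+n\cdot A_j|=|A_i||A_j|$, by Lemma 2. Averaging over pairs and receivers gives
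$$\phi(1)\le\beta\big(\lfloor\log_kq\rfloor+1\big)\big(\phi(k)-\phi(1)\big). \tag{13}$$

Next take disjoint sets $J,J'$ of size $j$, and $i\in J'$. Since $A_{J'}$ contains a translate of $A_i$, Lemma 2 gives
$$|A_i||A_J|\le|m\cdot A_{J'}+n\cdot A_J|.$$
Apply Theorem 1 to the two sets $A_J,A_{J'}$, and average over $J,J',i$:
$$\phi(1)\le\beta\big(\lfloor\log q\rfloor+1\big)\big(\phi(2j)-\phi(j)\big).$$
Summing over the powers of two $j$ with $2j\le k$ gives
$$\lfloor\log k\rfloor\,\phi(1)\le\beta\big(\lfloor\log q\rfloor+1\big)\big(\phi(k)-\phi(1)\big). \tag{14}$$

Use (13) when $\log k\le(\log q)^{1/5}$, and (14) otherwise. In both cases,
$$\phi(1)\le\frac{\log q}{\log k}\Big(1+O\big((\log q)^{-1/5}\big)\Big)\big(\phi(k)-\phi(1)\big).$$
Substitution in (4) yields $\phi(1)\big(2+\theta(q)\log k/\log q\big)\le L$, which proves (11).

For fixed $K$, the integer $a$ in (3) satisfies $\log a=\log q-O(1)$. Thus (3) and (11) give (12). ∎

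### B. A Fixed Gain and Many Users

**Theorem 3.** For a fixed gain $h=n/m$ with $n\ge2$,
$$r_\Gamma(K,h)=(1+o(1))\frac{K\log n}{\log K}\qquad(K\to\infty).$$

Theorem 1 is sharp only for large dilates. We therefore use the spare users to replace $n$ by a high power $n^t$. For each set $J$ of users, let $B_J$ be uniform on $A_J$.

**Lemma 5.** Let $J_0,\dots,J_w$ be uniformly random disjoint sets of users, all of the same given size. For every integer $c\ge1$,
$$E\,\langle cB_{J_0}\mid B_{J_1}+\dots+B_{J_w}\rangle\le c^2L/w,$$
where the expectation is over the sets.

*Proof.* Let $\psi(v)$ be the expected entropy of the sum of $v$ of these variables. Then $\psi(0)=0$ and $\psi\le L$. By symmetry,
$$\psi(v+1)-\psi(v)=E\,\langle B_{J_0}\mid B_{J_1}+\dots+B_{J_v}\rangle .$$
This is nonincreasing in $v$, so it is at most $L/(v+1)$. Select $c$ disjoint groups of $v=\lfloor w/c\rfloor$ summands. Lemma 3(a),(c) bounds the quantity in the statement by $cL/(v+1)\le c^2L/w$. ∎

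*Proof of Theorem 3.* The lower bound follows from (3). For the converse, fix $t\ge1$ and put $w=\lceil\log^2K\rceil$. Let $j$ be a power of two in $[w,K/(4w)]$.

For large $K$, choose uniformly at random users $i_1,\dots,i_t$ and sets $J,J',J_1,\dots,J_w$ of size $j$, all disjoint. Let $U_i$ be uniform on $A_i$, and define
$$U'=\sum_{i\in J'}U_i,\qquad Z=U'+B_{J_1}+\dots+B_{J_w},$$
$$V_0=B_J,\qquad V_l=mU_{i_l}+nV_{l-1}.$$
Then $V_l=Q_l+n^lB_J$, where $Q_l=m\sum_{v=1}^ln^{l-v}U_{i_v}$.

Apply Lemma 5 with sets of size $1$ to the terms of $Q_l$, and with sets of size $j$ to $n^lB_J$. Together with Lemma 3(a),(b), this gives, for $l\le t$,
$$E\langle Q_l\mid U'\rangle=O_{t,h}(L/w),\qquad E\langle V_l\mid Z\rangle=O_{t,h}(L/w). \tag{15}$$

User $i_l$ does not contribute to $Z$. Lemma 2 and Lemma 3(b) therefore give
$$\begin{aligned}
\log|A_{i_l}|=\langle mU_{i_l}\mid nZ\rangle&\le\langle mU_{i_l}\mid nV_{l-1}\rangle+\langle V_{l-1}\mid Z\rangle\\
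&=H(V_l)-H(V_{l-1})+\langle V_{l-1}\mid Z\rangle .
\end{aligned}$$
When we sum over $1\le l\le t$, the entropy differences add up to
$$H(V_t)-H(B_J)=\langle Q_t\mid n^tB_J\rangle\le\langle Q_t\mid U'\rangle+\langle U'\mid n^tB_J\rangle .$$
The last term is at most $\log|A_{J'}+n^t\cdot A_J|-\log|A_J|$. Apply Theorem 1 to $A_J,A_{J'}$ with $s=\lfloor t\log n\rfloor+1$. Taking expectations and using (15), we obtain
$$t\phi(1)\le\beta(s)\big(\phi(2j)-\phi(j)\big)+O_{t,h}(L/\log^2K).$$

There are $(1-o(1))\log K$ admissible values of $j$, and their increments $\phi(2j)-\phi(j)$ sum to at most $L$. Averaging over $j$ gives
$$\limsup_{K\to\infty}\frac{\log K}K\,r_\Gamma(K,h)\le\frac{\beta(s)}t .$$
The right side tends to $\log n$ as $t\to\infty$. ∎

This also proves (2). For $h>1$ we have $a=q=n$, so (3) and (11) cover large $n$ uniformly in $K$. Only finitely many gains $h>1$ have numerator below a given bound, and Theorem 3 covers each of them.

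### C. Common Constellations: An Exact Value

**Theorem 4.** Let $h=n\ge2$ be an integer, and let $K-1=1+n+\dots+n^{t-1}$ with $t\ge2$. Among constellations that satisfy (1) and are the same for all users, the largest DOF is exactly $K/(t+1)$.

*Proof.* Case 1 of Lemma 1 has $W=n^{t+1}$, so it attains this value.

For the converse, let $A$ be the common integer constellation. Let $G_l$ be the sumset of $1+n+\dots+n^{l-1}$ copies of $A$. Then $G_1=A$ and $A+n\cdot G_l\subset G_{l+1}$.

For $l\le t$, Lemma 2 gives $|A+n\cdot G_l|=|A||G_l|$. By induction, $|G_t|\ge|A|^t$. Hence $2^L\ge|A+n\cdot G_t|\ge|A|^{t+1}$. ∎

For example, with four users and $h=2$, binary digits in base $8$ form an optimal common constellation, with $4/3$ DOF.

### D. Comparison with Unrestricted Coding

**Theorem 5.** For every $K\ge3$ there is a $q_0(K)$ such that $r_\Gamma(K,h)<r_{\rm sum}(K,h)$ for all rational $h$ of height at least $q_0(K)$. For a fixed gain with $n\ge2$,
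$$\limsup_{K\to\infty}\frac{r_\Gamma(K,h)}{r_{\rm sum}(K,h)}\le\frac12 .$$

*Proof.* We use [5, Proposition 1]. It states that, for independent finitely valued $U_j$ and any $\Lambda>0$, a GIC with gains $h_{ij}$ has DOF at least
$$\sum_i\left[\min\Big\{\frac{H(\sum_jh_{ij}U_j)}\Lambda,1\Big\}-\min\Big\{\frac{H(\sum_{j\ne i}h_{ij}U_j)}\Lambda,1\Big\}\right].$$
Take $U_j$ uniform on $\{0,\dots,a-1\}$, with $a$ as in (3), and put $I=U_2+\dots+U_K$. By the proof of Lemma 1, $U_1+hI$ determines both $U_1$ and $I$. The Gaussian bound for integer-valued variables gives
$$H(I)\le\tfrac12\log\Big(2\pi e\big(\operatorname{Var}I+\tfrac1{12}\big)\Big)\le\log a+\tfrac12\log\frac{\pi e(K-1)}6 .$$
Choosing $\Lambda=\log a+H(I)$, we obtain
$$r_{\rm sum}(K,h)\ge\frac{K\log a}{2\log a+\frac12\log\big(\pi e(K-1)/6\big)}.$$
Since $\pi e/6<2\le K-1$, the last term of the denominator is strictly smaller than $\log(K-1)$. Comparison with (12) proves the first claim.

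For a fixed gain with $n\ge2$, the same lower bound is $(2+o(1))K\log n/\log K$. Theorem 3 then proves the second claim. ∎

## VI. Conclusion

Among all constellations with Property Γ, the carry-over design of [1] has the optimal first-order gap to $K/2$ when $K$ is fixed and the height of the gain grows. It also has the optimal leading term when $K$ grows at a fixed gain with $|n|\ge2$. In both regimes, an improvement in these terms requires giving up Property Γ, and such an improvement is available. The converse rests on Theorem 1, which determines the leading constant in Bukh's inequality for a fixed number of dilates.

We have not determined $r_\Gamma(3,h)$ exactly at individual rational gains. Our bounds also need not match when $|h|<1$ and the denominator grows together with $K$.

## References

[1] A. S. Motahari, S. Oveis Gharan, and A. K. Khandani, "Real interference alignment with real numbers," arXiv:0908.1208, 2009.

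[2] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1506.01866.

[6] I. Z. Ruzsa, "Solving a linear equation in a set of integers I," *Acta Arith.*, vol. 65, 1993.

[7] B. Bukh, "Non-trivial solutions to a linear equation in integers," *Acta Arith.*, vol. 131, 2008.

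[8] B. Bukh, "Sums of dilates," *Combin. Probab. Comput.*, vol. 17, 2008.

[9] A. Bush and Y. Zhao, "New upper bound for sums of dilates," *Electron. J. Combin.*, vol. 24, 2017.

[10] B. Hanson and G. Petridis, "A question of Bukh on sums of dilates," *Discrete Analysis*, 2021.

[11] T. Tao, "Sum-difference exponents for boundedly many slopes, and rational complexity," arXiv:2511.15135, 2025.

[12] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, vol. 32, 2012.

[13] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] J. Liu, T. A. Courtade, P. Cuff, and S. Verdú, "A forward-reverse Brascamp–Lieb inequality: Entropic duality and Gaussian optimality," *Entropy*, vol. 20, 2018.

[15] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

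[16] D. Matolcsi, I. Z. Ruzsa, G. Shakan, and D. Zhelezov, "An analytic approach to cardinalities of sumsets," *Combinatorica*, vol. 42, 2022.

[17] B. Green, F. Manners, and T. Tao, "Sumsets and entropy revisited," *Random Structures Algorithms*, vol. 66, 2025.

[18] C. Nair, A. Namayandeh, and Z. Zhu, "From an entropic inequality for sums in abelian groups to the theorems of Ruzsa and Plünnecke," arXiv:2610.11614, 2026.

[19] I. Z. Ruzsa, "Sumsets and entropy," *Random Structures Algorithms*, vol. 34, 2009.
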